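# EXACT LAW AND SPECTRAL BEHAVIOUR OF THE SAMPLE COVARIANCE MATRIX UNDER TRAINING DATA CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive detectors learn an $M$-dimensional noise covariance from $N$ training samples, of which $N_c$ may contain the target. Vallet, Ginolhac, Pascal and Forster studied the first-order limits of the sample eigenvalues and eigenvectors when $M$, $N$ and $N_c$ grow proportionally. We replace these limits by an identity valid at every sample size: the contaminated sample covariance matrix is an ordinary Wishart matrix whose covariance contains the target with a Beta distributed power. The identity extends to subspace signals with arbitrary temporal covariance, and it has a converse for two Gaussian populations. We deduce exact formulas for the eigenvalues and eigenprojectors, error bounds uniform in $N_c$ and in all powers, and joint fluctuations of order $N_c^{-1/2}$. At the spectral threshold, the limit law changes when $N_c$ is of order $N^{2/3}$. False alarm and detection probabilities follow for any number of contaminated samples.

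***Index Terms***— Contaminated Training Data, Wishart Mixtures, Spiked Models, LR-ANMF

## 1. INTRODUCTION

A basic task in radar and array processing is to decide whether an observation $\mathbf x\in\mathbb C^M$ contains a target with known unit-norm signature $\mathbf a$. For Gaussian signals, the hypotheses are
$$\mathcal H_0:\ \mathbf x\sim\mathcal N_{\mathbb C^M}(0,R),\qquad \mathcal H_1:\ \mathbf x\sim\mathcal N_{\mathbb C^M}(0,R+\alpha^2\mathbf a\mathbf a^*).$$
The unknown $R$ is replaced by the sample covariance matrix (SCM) $\hat R=YY^*/N$ of an $M\times N$ training matrix $Y$ independent of $\mathbf x$. We denote its eigenvalues by $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ and its eigenvectors by $\hat{\mathbf u}_k$.

Target returns can leak into the training data. Calling a matrix *standard* when its entries are i.i.d. $\mathcal N_{\mathbb C}(0,1)$, we model this by
$$Y=R^{1/2}X+ASP^{1/2}.\tag{1}$$
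Here $X$ and $S$ are independent standard matrices of sizes $M\times N$ and $r\times N$. The $M\times r$ matrix $A$ holds the contaminating signatures, and $P\succeq0$ is their $N\times N$ temporal covariance. The model of [1], which we call the *two-level model*, is
$$r=1,\qquad A=\mathbf a,\qquad P=\rho^2\,\mathrm{diag}(I_{N_c},0),\qquad 1\le N_c<N.$$
For it we write $\kappa=N_c/N$ and $\bar t=\kappa\rho^2$.

Gerlach [2] obtained the probabilities of false alarm (PFA) and detection (PD) of the generalized likelihood ratio test (GLRT) for $N_c=1$. Besson [3] treats training samples that all share one mismatched covariance. For the low-rank adaptive normalized matched filter (LR-ANMF) [4] and its improved version [5], the analysis is due to Vallet et al. [1]. It rests on their Theorem 2, stated without proof and modelled on [6], which concerns almost sure limits of the leading eigenpairs for fixed powers and $N_c$ proportional to $N$.

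Finer asymptotics are known for identically distributed samples [7–10] and for deterministic signals in noise [11, 12]. Fluctuations in a different model with a random population covariance are studied in [13]. At finite size, the closest work is that of Kumar [14]. He writes the density of a sum of two Wishart matrices, each with at least $M$ samples, as a matrix Beta integral. He derives the eigenvalue density when one covariance is a multiple of the identity, and asks about two general covariances and about longer sums. In the presence of clutter, neither $R$ nor $R+\rho^2\mathbf a\mathbf a^*$ is such a multiple, and they need not commute.

In this paper, we determine the law of $\hat R$ under (1) for all $M$ and $N$ (Section 2). This also answers Kumar's questions for ordered covariances. In Section 3 we recover [1, Th. 2], with a necessary correction to its labelling, remove its restrictions on $N_c$ and on the powers, and find the fluctuations above and at the spectral threshold. Section 4 treats the detectors, and Section 5 evaluates two examples. The longer proofs are in Section 7.

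## 2. EXACT LAW OF THE SCM WITH CONTAMINATED SAMPLES

Let $\mathcal W(N,\Sigma)$ be the law of the SCM of $N$ i.i.d. $\mathcal N_{\mathbb C^M}(0,\Sigma)$ samples. For $r\le N$, let $U$ be uniformly distributed among the $N\times r$ matrices with orthonormal columns, and set
$$\Theta=U^*PU,\qquad \Sigma=R+A\Theta A^*.\tag{2}$$
We denote the eigenvalues of $\Sigma$ by $\mu_1\ge\dots\ge\mu_M$ and its eigenvectors by $\mathbf w_k$.

When $r=1$, $\Theta$ is the scalar $t=\sum_np_nD_n$, where the $p_n$ are the eigenvalues of $P$ and $(D_n)$ is uniform on the simplex. In the two-level model, therefore,
$$\Sigma=R+t\,\mathbf a\mathbf a^*,\qquad t/\rho^2\sim\mathrm{Beta}(N_c,N-N_c).\tag{3}$$

**Theorem 1.**

*(i) For all $M$, $N$, $r\le N$, $R\succeq0$, $A$ and $P\succeq0$, the law of $\hat R$ under (1) is the mixture of $\mathcal W(N,\Sigma)$ over the law of $\Theta$.*

*(ii) Let $M\le N$ and $1\le N_c<N$. Consider independent centred circular Gaussian samples, $N_c$ with covariance $R_1\succ0$ and $N-N_c$ with covariance $R_0\succ0$. The law of their SCM is a mixture of laws $\mathcal W(N,\cdot)$ if and only if $R_1\succeq R_0$ or $R_0\succeq R_1$.*

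*Proof.* (i) We start with the usual invariance of the noncentral Wishart law. If two deterministic $r\times N$ matrices satisfy $FF^*=F'F'^*$, then $F'=FO$ with $O$ unitary. Since $XO$ is standard, the law of $(R^{1/2}X+AF)(R^{1/2}X+AF)^*$ depends on $F$ only through $FF^*$. We may thus replace $SP^{1/2}$ in (1) by any $F$ independent of $X$ such that $FF^*$ has the law of $SPS^*$.

In the polar decomposition $S=G^{1/2}U^*$, the matrix $U$ is uniform and independent of $G=SS^*$. Hence $SPS^*=G^{1/2}\Theta G^{1/2}$, which has the same eigenvalues as $\Theta^{1/2}G\Theta^{1/2}$. The matrices $G$ and $\Theta$ are independent, and the law of each is invariant under unitary conjugation. Both products therefore have invariant laws. An invariant law is determined by the law of the eigenvalues, so
$$SPS^*\overset{\mathcal D}{=}\Theta^{1/2}G\,\Theta^{1/2}.$$
We can then take $F=\Theta^{1/2}S'$, with $S'$ standard and independent of $(X,\Theta)$. Given $\Theta$, the columns of $R^{1/2}X+A\Theta^{1/2}S'$ are i.i.d. $\mathcal N_{\mathbb C^M}(0,\Sigma)$.

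(ii) Sufficiency is (i), with $R$ the smaller covariance, $A$ the square root of the difference, and $P$ a diagonal projection. For necessity, a congruence reduces the problem to $R_0=I$ and $R_1=I+\mathrm{diag}(d_j)$. Under $\mathcal W(N,\Sigma')$, Wick's formula gives
$$\mathbb E|\hat R_{jk}|^2=|\Sigma'_{jk}|^2+\frac{\Sigma'_{jj}\Sigma'_{kk}}N,\qquad \mathbb E[\hat R_{jj}\hat R_{kk}]=\Sigma'_{jj}\Sigma'_{kk}+\frac{|\Sigma'_{jk}|^2}N.$$
Every mixture thus satisfies $N\,\mathbb E|\hat R_{jk}|^2\ge\mathbb E[\hat R_{jj}\hat R_{kk}]$. For our two groups and $j\ne k$, the difference between the two sides is
$$\kappa(1+d_j)(1+d_k)+1-\kappa-(1+\kappa d_j)(1+\kappa d_k)=\kappa(1-\kappa)d_jd_k.$$
Hence no two $d_j$ have opposite signs. ∎

From now on, we enlarge the probability space so that $\hat R$ has law $\mathcal W(N,\Sigma)$ given $\Theta$.

**Remark 1.** For $M=1$, (3) is the classical beta–gamma identity. When $\min(N_c,N-N_c)\ge M$, it can also be checked by a change of variable in Kumar's density [14, Eq. (10)].

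**Remark 2.** Part (i) can be iterated over any number of groups with covariances $R_0\preceq R_1\preceq R_2\preceq\cdots$, provided the first two contain at least $M$ samples together. Indeed, merging these two groups gives a random covariance that is $\preceq R_1\preceq R_2$.

We can now compute at finite size the two objects of [1, Th. 2]. Let $x_j=-N/\mu_j$ and $\Delta(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k)$. For $\lambda_1>\dots>\lambda_M>0$, set
$$p_\Sigma(\lambda)=\frac{\Delta(\lambda)}{\Delta(x)}\det[e^{x_j\lambda_k}]\prod_{j=1}^M\frac{N^N\lambda_j^{N-M}}{(N-j)!\,\mu_j^N}.$$
Define $q_{jk}$ by the partial fraction expansion in $(z,z')$
$$\sum_{j,k}\frac{q_{jk}}{(z-x_j)(z'-\lambda_k)}=1-\frac{\det\Big[e^{x_j\lambda_k}\Big(1-\frac1{(z-x_j)(z'-\lambda_k)}\Big)\Big]}{\det[e^{x_j\lambda_k}]}.$$
Both $p_\Sigma$ and $q_{jk}$ extend by continuity to repeated $\mu_j$.

**Corollary 1.** *Let $M\le N$ and $R\succ0$. The ordered eigenvalues of $\hat R$ have density $\mathbb E_\Theta[p_\Sigma(\lambda)]$, and*
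$$\mathbb E[\hat{\mathbf u}_k\hat{\mathbf u}_k^*\mid\hat\lambda=\lambda]=\frac{\mathbb E_\Theta\big[p_\Sigma(\lambda)\sum_jq_{jk}\mathbf w_j\mathbf w_j^*\big]}{\mathbb E_\Theta[p_\Sigma(\lambda)]}.$$
*For $r=1$, these expectations are one-dimensional integrals.*

*Proof.* Under $\mathcal W(N,\Sigma)$, the eigenvalue density is $p_\Sigma$ [15]. Given the eigenvalues, the unitary matrix $(\mathbf w_j^*\hat{\mathbf u}_k)$ has density proportional to $\exp(\sum_{j,k}x_j\lambda_k|\mathbf w_j^*\hat{\mathbf u}_k|^2)$ with respect to Haar measure. Morozov's formula [16, 17] states that $|\mathbf w_j^*\hat{\mathbf u}_k|^2$ has mean $q_{jk}$ under this density. The cross terms have mean zero, by invariance under a change of phase of each row. Theorem 1 and Bayes' formula conclude. ∎

## 3. SPECTRAL BEHAVIOUR IN THE HIGH DIMENSIONAL REGIME

We now take $R=\Gamma+\sigma^2I$, with clutter covariance $\Gamma=\sum_{k=1}^K\gamma_k\mathbf u_k\mathbf u_k^*$, where $\gamma_1\ge\dots\ge\gamma_K>0$ and the $\mathbf u_k$ are orthonormal. We assume that $c=M/N\to c_\infty\in(0,1)$ and that $K$, $r$ and $\sigma^2$ are fixed. All other parameters may depend on $N$. Define
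$$\phi(m)=m+\frac{\sigma^2c\,m}{m-\sigma^2},\qquad\psi(m)=\frac{m\phi'(m)}{\phi(m)},$$
as well as the threshold $\mu_*=\sigma^2(1+\sqrt c)$ and the bulk edge $\lambda_+=\phi(\mu_*)=\sigma^2(1+\sqrt c)^2$.

**Theorem 2.** *Fix $\delta\in(0,1)$. There is a constant $C$, depending only on $\delta$, $K$, $r$ and the sequence $M(N)$, with the following property. For all deterministic unit vectors $\mathbf b,\mathbf d$ and all $1\le s\le\sqrt N/C$, with probability at least $1-Ce^{-s^2}$ given $\Theta$,*
$$\Big|\frac{\hat\lambda_k}{\phi(\mu_k)}-1\Big|\le\frac{Cs}{\sqrt N}\tag{4}$$
*for every $k$ such that $\mu_k\ge(1+\delta)\mu_*$, and*
$$\Big|\sum_{k\le j}\mathbf b^*\big(\hat{\mathbf u}_k\hat{\mathbf u}_k^*-\psi(\mu_k)\mathbf w_k\mathbf w_k^*\big)\mathbf d\Big|\le\frac{Cs}{\sqrt N}\tag{5}$$
*for every $j$ such that $\mu_j\ge(1+\delta)\max(\mu_{j+1},\mu_*)$. Moreover, for every fixed $k$, $\hat\lambda_k/\phi(\max(\mu_k,\mu_*))\to1$ almost surely.*

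No bound is imposed on $\Gamma$, $A$ or $P$, and eigenvalues may be repeated. Once Theorem 1 is available, this is a statement about ordinary spiked matrices, for which estimates of this type appear in [9] with factors $N^\epsilon$. We give a direct Gaussian proof.

The rest of this section concerns the two-level model with $\bar t\to t_0\in(0,\infty)$. Let $(\bar\mu_k,\bar{\mathbf w}_k)$ be the ordered eigenpairs of $\mathbb E\hat R=R+\bar t\,\mathbf a\mathbf a^*$. By (3),
$$\mathbb E\,(t/\bar t-1)^2=\frac{1-\kappa}{\kappa(N+1)}\le\frac1{N_c}.\tag{6}$$
If $N_c\to\infty$, then $\|\Sigma-\mathbb E\hat R\|\to0$ in probability. The convergence is almost sure when $\liminf\kappa>0$, since the centred fourth moment of the Beta law is $O(N^{-2})$. Theorem 2 then yields the limits of [1, Th. 2], whose secular equation is the limiting form of $1+\bar t\,\mathbf a^*(R-mI)^{-1}\mathbf a=0$.

If instead $N_c$ is fixed, $t$ converges in law to $t_0\,\mathrm{Gamma}(N_c)/N_c$, which has unbounded support. Since $t\le\mu_1\le t+\|R\|$, no deterministic approximation of $\hat\lambda_1$ is then possible for bounded $R$.

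**Remark 3.** The limits in [1, Th. 2] are labelled by the clutter eigenvalue from which they originate, and they must be sorted instead. For example, take $K=1$, $\mathbf a\perp\mathbf u_1$ and $t_0>\gamma_1>\sigma^2\sqrt{c_\infty}$. The statement in [1] gives $\hat\lambda_1$ the limit $\phi(\gamma_1+\sigma^2)$ and $\hat\lambda_2$ the larger limit $\phi(t_0+\sigma^2)$. In fact the first eigenvector follows the target. Section 5 shows the effect on the PFA.

We turn to fluctuations. Fix $L\ge K+1$ and assume that
$$N_c\to\infty,\qquad\kappa\to\kappa_\infty\in[0,1],\qquad\bar\mu_l\to m_l<\infty,\qquad\bar{\mathbf w}_l^*\mathbf a\to a_l\quad(l\le L).$$
With $L=K+3$, the span of $\bar{\mathbf w}_1,\dots,\bar{\mathbf w}_L$ can be made to contain any two test vectors. Let $\xi$ be a real standard Gaussian variable. Independently, let $G_0,G_1,\dots$ be i.i.d. centred Hermitian Gaussian $L\times L$ matrices with $\mathbb E[(G_n)_{kl}(G_n)_{k'l'}]=\delta_{kl'}\delta_{lk'}$. Set
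$$J_{kl}(m)=\sqrt{\kappa_\infty m_km_l}\,\sum_{n\ge0}(G_n)_{kl}\Big(\frac{\sigma^2\sqrt{c_\infty}}{m-\sigma^2}\Big)^n+\sqrt{1-\kappa_\infty}\;t_0\,\xi\,a_k\overline{a_l}.$$

**Theorem 3.** *Let $k$ range over the indices such that $m_k>\sigma^2(1+\sqrt{c_\infty})$ and $m_k$ differs from every other $m_l$. Jointly in these $k$ and in $l\ne k$,*
$$\begin{aligned}\sqrt{N_c}\,\big(\hat\lambda_k-\phi(\bar\mu_k)\big)&\xrightarrow{\mathcal D}\phi'(m_k)J_{kk}(m_k),\\ \sqrt{N_c}\,\big(|\bar{\mathbf w}_k^*\hat{\mathbf u}_k|^2-\psi(\bar\mu_k)\big)&\xrightarrow{\mathcal D}(\psi J_{kk})'(m_k),\\ \sqrt{N_c}\;\bar{\mathbf w}_k^*\hat{\mathbf u}_k\hat{\mathbf u}_k^*\bar{\mathbf w}_l&\xrightarrow{\mathcal D}\frac{\psi(m_k)J_{kl}(m_k)}{m_k-m_l},\end{aligned}$$
*where $\phi$ and $\psi$ are taken with $c=c_\infty$ on the right.*

In particular, the limits for $\hat\lambda_j$ and $\hat\lambda_k$ have covariance
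$$\kappa_\infty m_k^2\phi'(m_k)\,\delta_{jk}+(1-\kappa_\infty)\,t_0^2\,\phi'(m_j)\phi'(m_k)|a_j|^2|a_k|^2.\tag{7}$$
The first term is the classical one for homogeneous data [7, 8, 10]. The second correlates all the spikes that overlap the target, and it dominates when $N_c=o(N)$. Conditioning on the amplitudes, in the setting of [11, 12], is another route to Gaussian limits. The mixture gives their joint law in closed form.

Finally, we consider contamination that is just strong enough to create an additional spike. Let $F(x;w)$ be the rank-one Baik–Ben Arous–Péché distribution function [7], normalized as $F_{2,w}(x)$ in [18].

**Theorem 4.** *Assume that $N_c\to\infty$, that $\liminf\gamma_K>\sigma^2\sqrt{c_\infty}$ if $K\ge1$, and that*
$$\bar\mu_{K+1}=\mu_*,\qquad\frac{\bar t\,|\mathbf a^*\bar{\mathbf w}_{K+1}|^2}{\sigma^2}\to v>0,\qquad\frac{N^{1/3}}{\sqrt{N_c}}\to\ell\in[0,\infty].$$
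*If $\ell<\infty$, then for every real $x$,*
$$\mathbb P\Big(\frac{c^{1/6}N^{2/3}(\hat\lambda_{K+1}-\lambda_+)}{\sigma^2(1+\sqrt c)^{4/3}}\le x\Big)\to\mathbb E\,F\Big(x;\frac{\ell\,v\,\xi}{c_\infty^{1/6}(1+\sqrt{c_\infty})^{2/3}}\Big).$$
*If $\ell=\infty$, then*
$$N_c\,(\hat\lambda_{K+1}-\lambda_+)\xrightarrow{\mathcal D}\frac{\sigma^2v^2}{\sqrt{c_\infty}}\max(\xi,0)^2.$$

The critical law $F(\cdot\,;0)$ of homogeneous data thus persists for $N_c\gg N^{2/3}$. It becomes a Gaussian mixture when $N_c$ is of order $N^{2/3}$. For smaller $N_c$, both the scale and the law change.

## 4. PERFORMANCE ANALYSIS OF THE DETECTORS

We keep the two-level model, and obtain $\mathcal H_0$ by setting $\alpha=0$. By Theorem 1, the PFA and PD of any statistic of $(\mathbf x,\hat R)$ are exact Beta averages of their values for i.i.d. training samples of covariance $R+t\mathbf a\mathbf a^*$.

Let $\hat\Pi=I-\sum_{k\le K}\hat{\mathbf u}_k\hat{\mathbf u}_k^*$ and let $\mathbf b$ be a unit test vector. The statistics of [4] and [5] are
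$$T=\frac{2M|\mathbf b^*\hat\Pi\mathbf x|^2}{\|\hat\Pi\mathbf b\|^2\|\hat\Pi\mathbf x\|^2},\qquad\tilde T=\frac{2|\mathbf b^*\hat\Pi\mathbf x|^2}{\hat\sigma^2\|\hat\Pi\mathbf b\|^2+\sum_{k\le K}\hat f_k|\mathbf b^*\hat{\mathbf u}_k|^2}.$$
Here $\hat\sigma^2$ is the mean of the $M-K$ smallest eigenvalues. The coefficient $\hat f_k$ estimates $f_k=(\mu_k-\sigma^2)(1-\psi(\mu_k))^2/\psi(\mu_k)$ by substituting $\hat\sigma^2$ for $\sigma^2$ throughout and $\phi^{-1}(\hat\lambda_k)$ for $\mu_k$. Define the following functions of $t$:
$$\Xi=I-\sum_{k\le K}\psi(\mu_k)\mathbf w_k\mathbf w_k^*,\qquad V=\sigma^2\mathbf b^*\Xi\mathbf b+\mathbf b^*\Xi(\Gamma+\alpha^2\mathbf a\mathbf a^*)\Xi\mathbf b,$$
$$\vartheta=\frac V{\sigma^2\mathbf b^*\Xi\mathbf b},\qquad\tilde\vartheta=\frac V{\sigma^2\mathbf b^*\Xi\mathbf b+\sum_{k\le K}f_k\psi(\mu_k)|\mathbf b^*\mathbf w_k|^2}.$$

**Proposition 1.** *In the regime of Theorem 2, let $N_c$ be arbitrary and let $\gamma_1$, $\alpha$ and $\bar t$ be bounded. Assume that $\liminf\gamma_K>\sigma^2\sqrt{c_\infty}$ and that $\lim_{\delta\to0}\limsup_N\mathbb P(\mu_K<(1+\delta)\mu_{K+1})=0$. Then for every $y>0$,*
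$$\mathbb P(T>y)-\mathbb E\,e^{-y/(2\vartheta)}\to0,\qquad\mathbb P(\tilde T>y)-\mathbb E\,e^{-y/(2\tilde\vartheta)}\to0.$$

The last assumption excludes an asymptotic tie between the last rejected direction and the first retained one.

*Proof.* By (5) with $j=K$, $\mathbf b^*(\hat\Pi-\Xi)\mathbf d\to0$ in probability for $\mathbf d\in\{\mathbf b,\mathbf a,\mathbf u_1,\dots,\mathbf u_K\}$. Given $(\hat R,t)$, the variable $\mathbf b^*\hat\Pi\mathbf x$ is therefore circular Gaussian with variance $V+o_P(1)$. Since $\mu_1=O_P(1)$, the quantity $\mathbf b^*\Xi\mathbf b\ge1-\psi(\mu_1)$ is bounded away from zero in probability. The law of large numbers shows that $\|\hat\Pi\mathbf x\|^2/M$ and $\hat\sigma^2$ tend to $\sigma^2$, and (4) gives $\hat f_k-f_k\to0$.

It remains to control $\sum_{k\le K}f_k(|\mathbf b^*\hat{\mathbf u}_k|^2-\psi(\mu_k)|\mathbf b^*\mathbf w_k|^2)$. This equals $f_Ke_K+\sum_{j<K}(f_j-f_{j+1})e_j$, where $e_j\in[-1,1]$ is the sum in (5) with $\mathbf d=\mathbf b$. We have $e_K=o_P(1)$. On an event where $\mu_1$ is bounded, each other term is $o_P(1)$ if $\mu_j\ge(1+\delta)\mu_{j+1}$, and $O(\delta)$ otherwise. Letting $\delta\to0$ concludes. ∎

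For Kelly's GLRT [19], no limit is needed. With $W=N\hat R$, its statistic is
$$T_G=\frac{|\mathbf a^*W^{-1}\mathbf x|^2}{\mathbf a^*W^{-1}\mathbf a\,(1+\mathbf x^*W^{-1}\mathbf x)}.$$

**Proposition 2.** *Let $2\le M\le N$, let $R\succ0$ be arbitrary, and set $q=\mathbf a^*R^{-1}\mathbf a$. Let $\beta\sim\mathrm{Beta}(N-M+2,M-1)$ be independent of $t$. For every $N_c$ and $y>0$,*
$$\mathbb P\Big(\frac{T_G}{1-T_G}>y\Big)=\mathbb E\Big[\Big(1+\frac y{1+\beta q(\alpha^2-t)/(1+qt)}\Big)^{-(N-M+1)}\Big].$$

*Proof.* We condition on $t$ and use Kelly's decomposition. By linear invariance, take $R=I$ and $\mathbf a=\sqrt q\,\mathbf e_1$, and split off the first coordinate. Then
$$\frac{T_G}{1-T_G}=\frac{\beta\,|x_1-W_{12}W_{22}^{-1}\mathbf x_2|^2}{W_{11}-W_{12}W_{22}^{-1}W_{21}},\qquad\beta=\frac1{1+\mathbf x_2^*W_{22}^{-1}\mathbf x_2},$$
and $\beta$ has the stated law. Condition also on the last $M-1$ coordinates of all the data. The numerator is exponential with mean $\beta(1+q\alpha^2)+(1-\beta)(1+qt)$. The denominator is an independent $(1+qt)\,\mathrm{Gamma}(N-M+1)$ variable. The Laplace transform of the Gamma law gives the formula. ∎

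## 5. NUMERICAL EXAMPLES

The values below are evaluations of the limit formulas, not simulations. We take $\sigma^2=1$ and $c_\infty=1/2$.

First let $K=0$ and $t_0=2.5$. By (7), the limiting variance of $\sqrt N(\hat\lambda_1-\phi(\bar\mu_1))$ is $11.27+5.29(1-\kappa_\infty)/\kappa_\infty$. It equals $16.56$ for $\kappa_\infty=0.5$ and $58.88$ for $\kappa_\infty=0.1$, against $11.27$ for homogeneous data with the same mean covariance.

Next let $K=1$, $\gamma_1=5$, $\mathbf a\perp\mathbf u_1$ and $\mathbf b=\mathbf u_1$, and set the threshold of $\tilde T$ for a nominal PFA of $10^{-3}$. Under $\mathcal H_0$, we have $\tilde\vartheta=1$ if $t<5$ and $\tilde\vartheta=6$ if $t>5$. In the second case, $\hat\Pi$ rejects the target and lets the clutter through. The PFA is thus $10^{-3}\,\mathbb P(t<5)+10^{-1/2}\,\mathbb P(t>5)+o(1)$. For $t_0=2.5$ this gives:

| $N_c$ | 1 | 2 | 5 | $\to\infty$ |
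|---|---|---|---|---|
| Limiting PFA | 0.044 | 0.030 | 0.010 | 0.001 |

For $t_0=10$ and $N_c$ proportional to $N$, the limit is $0.316$, whereas the unsorted labels of Remark 3 would give $0.001$. Contamination can therefore raise the PFA of a low-rank detector considerably.

## 6. CONCLUSION

For the SCM, Gaussian target contamination is exactly equivalent to giving all the training samples one common random covariance. In the two-level model, this randomness is a single Beta variable. It determines the finite-size spectrum, the $N_c^{-1/2}$ fluctuations of the spikes, the change of the critical law at $N_c\asymp N^{2/3}$, and the performance of the detectors.

## 7. APPENDIX: PROOFS OF THEOREMS 2 TO 4

We normalize $\sigma^2=1$ and write $\hat R=\Sigma^{1/2}XX^*\Sigma^{1/2}/N$, with $X$ standard and independent of $\Theta$. Constants $C$ may change from line to line. The reduction to a small matrix and the use of contour integrals follow the usual approach to spiked models [6, 8, 9].

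**Preliminaries.** Suppose that $\Sigma=\mathrm{diag}(\Lambda,I)$ in some orthonormal basis, with $\Lambda\succ0$ of fixed size $L$. Split $X$ into its first $L$ rows $X_1$ and its other rows $X_2$. Let $H=X_2^*X_2/N$, with eigenvalues $h_1\ge\dots\ge h_N$, and set
$$Q(z)=\frac1NX_1(z-H)^{-1}X_1^*=\frac1N\sum_{i=1}^N\frac{\zeta_i\zeta_i^*}{z-h_i}.$$
The $\zeta_i\in\mathbb C^L$ are i.i.d. standard vectors independent of $H$.

The nonzero eigenvalues of $\hat R$ are those of $H+X_1^*\Lambda X_1/N$. By the Schur complement formula, the upper left $L\times L$ block of $(z-\hat R)^{-1}$ is
$$z^{-1}\big(I-\Lambda^{1/2}Q(z)\Lambda^{1/2}\big)^{-1}.\tag{8}$$
Let $n_+$ count positive eigenvalues. For $x>0$ outside the spectrum of $H$,
$$\#\{k:\hat\lambda_k>x\}=\#\{i:h_i>x\}+n_+\big(Q(x)-\Lambda^{-1}\big).\tag{9}$$
This follows by computing the inertia of $\begin{pmatrix}H-x&X_1^*/\sqrt N\\X_1/\sqrt N&-\Lambda^{-1}\end{pmatrix}$ from each of its two Schur complements.

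Let $\nu$ be the Marchenko–Pastur law for $X^*X/N$, with ratio $c$ and an atom $1-c$ at zero, and let $g(z)=\int(z-x)^{-1}d\nu(x)$. Then $\phi(1/g(z))=z$ for $|z|>\lambda_+$, and $g(\phi(m))=1/m$ for $m\ge\mu_*$. Direct computation gives
$$\frac{\phi(m)-\phi(m')}{m-m'}=1-\frac c{(m-1)(m'-1)},\qquad\phi(\mu_*+u)-\lambda_+=\frac{u^2}{\sqrt c+u}.\tag{10}$$

We use three known facts.

**(F1)** For $c$ in a compact subset of $(0,1)$, the expected spectral distribution of $X^*X/N$ is within Kolmogorov distance $C/N$ of $\nu$ [20]. By interlacing, the same holds for $H$. Hence $|\mathbb E\,\mathrm{tr}f(H)-N\int f\,d\nu|$ is at most $C$ times the total variation of $f$ on $[0,\infty)$.

**(F2)** The nonzero $h_i$ form a determinantal process with Hermitian kernel, so $\mathrm{Var}\,\mathrm{tr}f(H)\le\mathbb E\,\mathrm{tr}[f(H)^2]$ for real $f$.

**(F3)** [18, Th. 1.1] Consider a complex Wishart SCM whose population eigenvalues all equal 1, except for one equal to $\mu_*+\varepsilon$. Suppose that
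$$-N^{1/3}\varepsilon\,c^{-1/6}(1+\sqrt c)^{-2/3}\to w\in(-\infty,\infty].$$
Its two largest eigenvalues, centred at $\lambda_+$ and multiplied by $c^{1/6}N^{2/3}(1+\sqrt c)^{-4/3}$, then converge jointly in law to almost surely distinct limits. The first limit has distribution function $F(\cdot\,;w)$. A bounded change of $M$ does not affect this statement. In particular, $h_1=\lambda_++O_P(N^{-2/3})$.

**Lemma 1.** *Fix $\eta>0$ and let $\mathcal E(z)=z(Q(z)-g(z)I)$. For $1\le s\le\sqrt N/C$, with probability at least $1-Ce^{-s^2}$,*
$$h_1\le(1+\eta)\lambda_+\qquad\text{and}\qquad\sup_{|z|\ge(1+3\eta)\lambda_+}\|\mathcal E(z)\|\le Cs/\sqrt N.$$

*Proof.* The variable $\sqrt{h_1}$ is an $N^{-1/2}$-Lipschitz function of $X_2$. By Gaussian concentration and (F3), the first bound fails with probability at most $Ce^{-N/C}$. When it holds, $\mathcal E$ coincides with
$$\tilde{\mathcal E}(z)=\frac1N\sum_if_z(h_i)\zeta_i\zeta_i^*-zg(z)I,\qquad f_z(x)=\frac z{z-\min(x,(1+\eta)\lambda_+)}.$$
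For $|z|\ge(1+2\eta)\lambda_+$, the supremum and total variation of $f_z$ are at most $C$, and $x\mapsto f_z(x^2)$ is $C$-Lipschitz. The Hoffman–Wielandt inequality for singular values shows that $\mathrm{tr}f_z(H)$ is $C$-Lipschitz in $X_2$. Concentration and (F1) give
$$\|\mathrm{tr}f_z(H)-Nzg(z)\|_{L^p}\le C\sqrt p.\tag{11}$$
Together with Bernstein's inequality given $H$, this bounds the $L^p$ norm of $\|\tilde{\mathcal E}(z)\|$ by $C\sqrt{p/N}$ for $1\le p\le N$.

The function $\tilde{\mathcal E}$ is analytic for $|z|>(1+\eta)\lambda_+$, including at infinity. By Cauchy's formula in the variable $1/z$, its supremum on $|z|\ge(1+3\eta)\lambda_+$ is at most $C$ times the mean of its norm on $|z|=(1+2\eta)\lambda_+$. Minkowski's and Markov's inequalities with $p=s^2$ conclude. ∎

**Proof of Theorem 2.** Condition on $\Theta$ and take $L=K+r+2$. Choose an eigenbasis of $\Sigma$ whose first $L$ vectors span a space containing $\mathbf b$ and $\mathbf d$, so that $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_L)$. Choose $\eta$ with $(1+3\eta)\lambda_+\le\phi((1+\delta/2)\mu_*)$ for all large $N$. We work on the event of Lemma 1 and call its bound $\epsilon$. By enlarging $C$ in the range of $s$, we make $\epsilon$ as small as needed in terms of $\delta$.

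*Eigenvalues.* For $m\ge(1+\delta/2)\mu_*$ we have $\|Q(\phi(m))-I/m\|\le\epsilon/m$, because $\phi(m)\ge m$. By (9),
$$\#\{k:(1-\epsilon)\mu_k>m\}\le\#\{k:\hat\lambda_k>\phi(m)\}\le\#\{k:(1+\epsilon)\mu_k>m\}.\tag{12}$$
If $\mu_k\ge(1+\delta)\mu_*$, it follows that $\phi((1-2\epsilon)\mu_k)<\hat\lambda_k\le\phi((1+\epsilon)\mu_k)$. Since $0\le\phi'\le1$ on $[\mu_*,\infty)$, this proves (4).

If $\mu_k<(1+\delta)\mu_*$, then $h_k\le\hat\lambda_k\le\phi((1+\epsilon)(1+\delta)\mu_*)$. For fixed $k$, the Marchenko–Pastur theorem and concentration of $\sqrt{h_k}$ give $h_k\ge\lambda_+-\delta$ outside an event of exponentially small probability. Taking $s=N^{1/4}$, applying Borel–Cantelli and letting $\delta\to0$ proves the almost sure statement.

*Eigenvectors.* Let $m_0=(1+\delta/2)\max(\mu_{j+1},\mu_*)$ and $x_0=\phi(m_0)\le Cm_0$. By (12), exactly $j$ sample eigenvalues exceed $x_0$, and almost surely none equals it.

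For $|z|\ge x_0$, put $m=1/g(z)$. From $|g(z)|\le g(x_0)$ and $\mathrm{Re}(zg(z))\ge1/2$ we get $m_0\le|m|\le2|z|$. Now let $|z|=x_0$. If $k>j$, then $|m-\mu_k|\ge m_0-\mu_k\ge m_0/C$. If $k\le j$, then (10) gives $2|m-\mu_k|\ge\phi(\mu_k)-x_0\ge\mu_k/C$. The diagonal matrix $D=z(\Lambda^{-1}-g(z)I)$ therefore satisfies
$$|D_{kk}|\ge\frac{\max(m_0,\mu_k)}{C\mu_k},\qquad\|D^{-1}\|\le C,\qquad\|D^{-1}\Lambda^{-1/2}\|\le\frac C{\sqrt{m_0}}.$$
The block (8) equals $\Lambda^{-1/2}(D-\mathcal E)^{-1}\Lambda^{-1/2}$, and
$$(D-\mathcal E)^{-1}-D^{-1}=D^{-1}\mathcal E(I-D^{-1}\mathcal E)^{-1}D^{-1}.$$
On the circle, the block is thus within $C\epsilon/m_0$ of the diagonal matrix with entries $1/(z(1-\mu_kg(z)))$.

Each entry behaves as $1/z$ at infinity. Outside the circle it has no pole if $k>j$. If $k\le j$, it has a single pole there, at $\phi(\mu_k)$, with residue $\psi(\mu_k)$. Its integral over the circle against $dz/(2\pi i)$ is therefore $1$ for $k>j$ and $1-\psi(\mu_k)$ for $k\le j$. The same integral of $(z-\hat R)^{-1}$ is $I-\sum_{k\le j}\hat{\mathbf u}_k\hat{\mathbf u}_k^*$. The error is at most $Cx_0\epsilon/m_0\le C\epsilon$, which proves (5). ∎

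**Proof of Theorem 3.** We use the deterministic basis $(\bar{\mathbf w}_l)$, whose first $L$ vectors span a space containing $\mathbf a$. Identifying $\mathbf a$ with its coordinates, we have $\Lambda=\bar\Lambda+(t-\bar t)\mathbf a\mathbf a^*$, where $\bar\Lambda=\mathrm{diag}(\bar\mu_l)$.

Around each relevant $m_k$, take a small closed disc that contains no other $m_l$, on which $\phi$ is injective, and whose image lies in the domain of Lemma 1 for some $\eta>0$. On these discs define
$$Z_N(m)=\sqrt N\big(mQ(\phi(m))-I\big).$$
Lemma 1, applied on slightly larger discs, shows that $Z_N$ is analytic with probability tending to one and is tight for uniform convergence. By (11), for each $m$,
$$Z_N(m)=\frac m{\sqrt N}\sum_i\frac{\zeta_i\zeta_i^*-I}{\phi(m)-h_i}+o_P(1).$$
Lyapunov's theorem, applied given $H$, yields a Gaussian limit $Z$. By (10), $\mathbb E[Z_{kl}(m)Z_{k'l'}(m')]$ equals $\delta_{kl'}\delta_{lk'}$ times the limit of
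$$\int\frac{mm'\,d\nu(x)}{(\phi(m)-x)(\phi(m')-x)}=\frac{m-m'}{\phi(m)-\phi(m')}=\sum_{n\ge0}\frac{c^n}{(m-1)^n(m'-1)^n}.$$
Hence $Z$ has the law of $\sum_nG_n(\sqrt{c_\infty}/(m-1))^n$.

The variable $t$ is independent of $Z_N$, and $\sqrt{N_c}(t-\bar t)\to\sqrt{1-\kappa_\infty}\,t_0\xi$ in law. For $\kappa_\infty<1$ this follows by writing the Beta variable as a ratio of Gamma variables, and for $\kappa_\infty=1$ it follows from (6). Consequently,
$$J_N(m):=\sqrt{N_c}\big(m\Lambda^{1/2}Q(\phi(m))\Lambda^{1/2}-\bar\Lambda\big)=\sqrt\kappa\,\Lambda^{1/2}Z_N(m)\Lambda^{1/2}+\sqrt{N_c}(t-\bar t)\mathbf a\mathbf a^*$$
converges in law to $J$, uniformly on the discs.

By Theorem 2, with probability tending to one, the image of the $k$th disc contains $\hat\lambda_k$ and no other sample eigenvalue. Moreover, $\hat m=\phi^{-1}(\hat\lambda_k)\to m_k$ in probability. Since $\det(I-\Lambda Q(\hat\lambda_k))=0$, the number $\hat m$ is an eigenvalue of the Hermitian matrix $\bar\Lambda+N_c^{-1/2}J_N(\hat m)$. Perturbation of a simple eigenvalue gives
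$$\hat m=\bar\mu_k+N_c^{-1/2}(J_N)_{kk}(\hat m)+O_P(1/N_c),$$
and the first limit follows.

Substituting $z=\phi(m)$ in (8) and integrating around the disc, the upper left block of $\hat{\mathbf u}_k\hat{\mathbf u}_k^*$ is
$$\frac1{2\pi i}\oint\psi(m)\big(m-\bar\Lambda-N_c^{-1/2}J_N(m)\big)^{-1}dm.$$
Expanding the inverse, its $(l,l')$ entry equals
$$\psi(\bar\mu_k)\delta_{lk}\delta_{l'k}+N_c^{-1/2}\operatorname*{Res}_{m=\bar\mu_k}\frac{\psi(m)(J_N)_{ll'}(m)}{(m-\bar\mu_l)(m-\bar\mu_{l'})}+O_P(1/N_c).$$
The double pole gives the second limit and the simple poles give the third. All these expansions involve the same $J_N$, so the convergence is joint. ∎

**Proof of Theorem 4.** The eigenvalue $\bar\mu_{K+1}$ stays separated from $\bar\mu_K\ge1+\gamma_K$ and from $\bar\mu_{K+2}=1$. Hence
$$\varepsilon:=\mu_{K+1}-\mu_*=|\mathbf a^*\bar{\mathbf w}_{K+1}|^2(t-\bar t)+O_P(1/N_c).$$
If $\ell=0$, (6) gives $N^{1/3}\varepsilon\to0$ in probability. If $\ell>0$, then $\kappa\to0$ and $\sqrt{N_c}\,\varepsilon\to v\xi$ in law. By Skorokhod's representation and dominated convergence, we may condition on $t$ and treat these as limits of deterministic sequences, with $\xi\ne0$.

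Work in an eigenbasis of $\Sigma$. Let $H$ be formed from the last $M-K-1$ rows of $X$, and let $\mathbf z^*$ be row $K+1$. Set $H'=H+\mu_{K+1}\mathbf z\mathbf z^*/N$, with eigenvalues $h_1'\ge h_2'\ge\cdots$.

*Step 1: the largest eigenvalue of $H'$.* If $\ell<\infty$, (F3) applies with $w=-\ell v\xi\,c_\infty^{-1/6}(1+\sqrt{c_\infty})^{-2/3}$. If $\ell=\infty$ and $\xi<0$, it applies with $w=\infty$, so $N_c(h_1'-\lambda_+)\to0$ in probability.

In the remaining case, $\varepsilon\to0$ and $N\varepsilon^3\to\infty$. Fix $u>0$ with $u\ne1$, and let $m=\mu_*+u\varepsilon$ and $x=\phi(m)$. By (10), $x-\lambda_+$ is of order $\varepsilon^2\gg N^{-2/3}$. Define
$$f(h)=\frac1{x-\min(h,(x+\lambda_+)/2)}.$$
With probability tending to one, $h_1<(x+\lambda_+)/2$ and so $f(H)=(x-H)^{-1}$. The function $f$ is positive, monotone and at most $C\varepsilon^{-2}$, and $\int f^2d\nu=1/(m^2\phi'(m))\le C/\varepsilon$. By (F1) and (F2),
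$$\mathbb E\Big(\frac{\mathbf z^*f(H)\mathbf z}N-\frac1m\Big)^2\le\frac{2\,\mathbb E\,\mathrm{tr}[f(H)^2]}{N^2}+\frac C{N^2\varepsilon^4}\le\frac C{N\varepsilon}+\frac C{N^2\varepsilon^4}=o(\varepsilon^2).$$
On the other hand, $1/m-1/\mu_{K+1}\sim(1-u)\varepsilon/\mu_*^2$. Apply (9) to the rank-one perturbation $H'$ of $H$. With probability tending to one, $h_1'>x$ if $u<1$ and $h_1'\le x$ if $u>1$. Letting $u\to1$ and using (10),
$$h_1'-\lambda_+=(1+o_P(1))\,\varepsilon^2/\sqrt c.$$

In every case, $h_1'-h_2'>N^{-3/4}$ with probability tending to one. This follows from (F3) in the first two cases, and from $h_2'\le h_1$ in the last.

*Step 2: adding the clutter.* There is nothing to add if $K=0$. Otherwise, the nonzero eigenvalues of $\hat R$ are those of $H'+X_1^*\Lambda X_1/N$, where $X_1$ now has $K$ rows and $\Lambda\succeq(1+\gamma_K)I$. Interlacing gives $\hat\lambda_{K+1}\le h_1'$.

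Put $x=h_1'-N^{-3/4}$ and $Q'(x)=N^{-1}\sum_i\zeta_i\zeta_i^*/(x-h_i')$, defined as $Q$ with $H'$ in place of $H$. The term $i=1$ has norm $O_P(N^{-1/4})$. For any fixed $\eta>0$, we have $h_2'<x<\lambda_++\eta$ with probability tending to one, and then
$$Q'(x)\succeq\frac1N\sum_{i\ge2}\frac{\zeta_i\zeta_i^*}{\lambda_++\eta-h_i'}-o_P(1)I=g(\lambda_++\eta)I+o_P(1).$$
The last equality uses the law of large numbers given $H'$, and the interlacing of $H'$ with $H$.

Since $g(\lambda_+)=1/\mu_*$ and $\liminf(1+\gamma_K-\mu_*)>0$, a small $\eta$ makes $Q'(x)-\Lambda^{-1}$ positive definite with probability tending to one. Formula (9), with $H'$ in place of $H$, then counts $K+1$ sample eigenvalues above $x$. Therefore
$$h_1'-N^{-3/4}<\hat\lambda_{K+1}\le h_1'.$$
This error is negligible on both scales of the theorem. Averaging the limits of Step 1 over the symmetric variable $\xi$ completes the proof. ∎

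## 8. REFERENCES

[1] P. Vallet, G. Ginolhac, F. Pascal, and P. Forster, "Performance analysis of a low-rank detector under training data contamination," in *IEEE CAMSAP*, 2019.

[2] K. Gerlach, "The effects of signal contamination on two adaptive detectors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 31, 1995.

[3] O. Besson, "Impact of covariance mismatched training samples on constant false alarm rate detectors," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[4] M. Rangaswamy, F. C. Lin, and K. R. Gerlach, "Robust adaptive signal processing methods for heterogeneous radar clutter scenarios," *Signal Process.*, vol. 84, 2004.

[5] P. Vallet, G. Ginolhac, F. Pascal, and P. Forster, "An improved low rank detector in the high dimensional regime," in *IEEE ICASSP*, 2019.

[6] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.

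[7] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[8] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, 2007.

[9] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," *Probab. Theory Related Fields*, vol. 164, 2016.

[10] Z. Bao, X. Ding, J. Wang, and K. Wang, "Statistical inference for principal components of spiked covariance matrices," arXiv:2008.11903.

[11] F. Chapon, R. Couillet, W. Hachem, and X. Mestre, "The outliers among the singular values of large rectangular random matrices with additive fixed rank deformation," arXiv:1207.0471.

[12] Z. Bao, X. Ding, and K. Wang, "Singular vector and singular subspace distribution for the matrix denoising model," arXiv:1809.10476.

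[13] N. Sakuma and J.-L. Valeau, "Fluctuations of sample eigenvalues in a spiked covariance model with Haar-rotated spikes: a transition at $p^2\asymp n$," arXiv:2611.16739.

[14] S. Kumar, "Eigenvalue statistics for the sum of two complex Wishart matrices," *Europhys. Lett.*, vol. 107, 2014, arXiv:1406.6638.

[15] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.

[16] A. Morozov, "Pair correlator in the Itzykson–Zuber integral," *Mod. Phys. Lett. A*, vol. 7, 1992.

[17] B. Eynard and A. Prats Ferrer, "2-matrix versus complex matrix model, integrals over the unitary group as triangular integrals," *Commun. Math. Phys.*, vol. 264, 2006.

[18] A. Bloemendal and B. Virág, "Limits of spiked random matrices I," *Probab. Theory Related Fields*, vol. 156, 2013, arXiv:1011.1877.

[19] E. J. Kelly, "An adaptive detection algorithm," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 22, 1986.

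[20] F. Götze and A. Tikhomirov, "The rate of convergence for spectra of GUE and LUE matrix ensembles," *Cent. Eur. J. Math.*, vol. 3, 2005.
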